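# PRESCRIBED AND NONCOMPUTABLE RATES OF LAGRANGIAN METHODS FOR OPTIMAL CONTROL OF PIECEWISE LINEAR HEMIVARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the dual function approaches the optimal value in the zero duality gap theorem of Long and Zeng. For a Lipschitz cost and the classical Lagrangian with multiplier $d$, the usual smallness condition gives the rate $O(1/d)$. Given $\kappa>0$, we construct a system of finitely many rods, with piecewise linear laws and one nonmonotone spring, which violates this condition by an arbitrarily small margin. Its data are rational except for one load parameter. Varying this parameter produces, up to constant factors, every rate $\omega(d)\downarrow0$ for which $d^\kappa\omega(d)$ is nondecreasing. With a control-dependent constraint set and a skew-symmetric bifunction, the same happens when the smallness condition becomes an equality. For rod systems with entirely rational data, the worst rate is the tail of the universal semimeasure, which is slower than every computable rate.

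2010 *Mathematics Subject Classification:* 47J20; 49J40; 49N15; 03D78

*Keywords:* quasi-hemivariational inequality, Lagrangian method, optimal control, perturbation function, rate of convergence

## 1. Introduction

An optimal control problem whose state solves an inequality can be relaxed by measuring the violation with a gap function and penalizing it with a multiplier $d$. Rubinov, Huang and Yang [13] related the absence of a duality gap to lower semicontinuity of the perturbation function $\beta$ at the origin. Zero duality gap theorems were then obtained by Zhou, Yang and Teo [16] for variational inequalities, by Wang et al. [15] for mixed quasi-variational inequalities, and by Long and Zeng [9] for quasi-hemivariational inequalities. Such theorems do not say how large $d$ must be for a given accuracy.

There are two reasons to hope for a rate. First, under the smallness condition of [11], gap functions give error bounds [6]. Second, for compact finite-dimensional problems with subanalytic data, the Łojasiewicz inequality gives exact power penalties [10]. For semialgebraic problems of this kind, $\beta(0)-\beta(y)$ either vanishes near the origin or is comparable to a rational power of $y$.

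In the other direction, a zero duality gap does not imply dual attainment [17, Example 9.1], multipliers may fail to exist in the control of obstacle problems [2], and the Łojasiewicz inequality can fail in Hilbert spaces [5]. Slow convergence is also easy to produce by putting an infinitely flat function into the data. These facts leave open what happens for a boundary value problem specified by piecewise linear laws and finitely many coefficients.

We show that no rate can be added to the theorem of [9] even for such problems in one space dimension, with a strongly monotone principal part and a trace operator of rank one. There are three main results.

* For each $q<1$, one family of rod systems, with one real parameter, realizes as $\beta(0)-\beta(y)$, up to constant factors, every modulus $\eta$ with $\eta(y)/y^q$ nonincreasing. No continuous nonlinear Lagrangian has a rate valid for the whole family. The smallness condition fails by as little as we please (Theorems 2 and 3).
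* With the moving constraint set and the bifunction allowed in [9], these conclusions hold at the threshold of the smallness condition, where the inequality is still monotone (Theorem 4).
* For rod systems with rational data, we prove matching upper and lower bounds for the worst rate (Theorem 5).

The construction uses ideas from analog computation: two alternately frozen registers [4], infinitely many steps in a finite interval [1], piecewise linear simulation of machines [7], and storage of a sequence in one real coefficient [14]. The fact that the universal semimeasure is the slowest convergent lower semicomputable series is known; see [3]. The new steps are a scale-sharp $L^1$ stability estimate for the simulation and its transfer to the gap function. The examples are degenerate by design, and we make no claim about generic data.

Section 2 introduces the problem and the rod systems. Section 3 constructs the loads. Section 4 contains the results on prescribed rates, and Section 5 treats the threshold case and rational data.

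## 2. Preliminaries

We use the framework of [9]. Let $X,V,E$ be reflexive Banach spaces and let $U\subset V$ be closed and convex. Let $K:U\to2^X$, $A:X\to X^*$ and $B:U\to X^*$ be given. Let $\gamma:X\to E$ be linear and compact, let $J:E\to\mathbb R$ be locally Lipschitz with Clarke derivative $J^\circ$, and let $f:X\times X\to\mathbb R$ satisfy $f(u,v)=-f(v,u)$. Denote by $S(w)$ the set of $u\in K(w)$ such that
$$\langle Au+Bw,v-u\rangle+f(u,v)+J^\circ(\gamma u;\gamma v-\gamma u)\ge0\qquad\forall v\in K(w).\tag{2.1}$$
The control problem is to minimize a cost $\mathcal J(w,u)\ge0$ over $w\in U$, $u\in S(w)$. Its gap function and perturbation function are
$$g_w(u)=\sup_{v\in K(w)}\big\{\langle Au+Bw,u-v\rangle-f(u,v)-J^\circ(\gamma u;\gamma v-\gamma u)\big\},\tag{2.2}$$
$$\beta(y)=\inf\{\mathcal J(w,u):w\in U,\ u\in K(w),\ g_w(u)\le y\}.$$

*Remark 1.* In [9, (2.3)] the expression in braces is printed with the opposite sign. The sign in (2.2) is the one for which $S(w)$ is the zero set of $g_w$ in $K(w)$, as is intended there.

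**Definition 1** ([9, 13]). A function $P:\mathbb R_+^2\to\mathbb R$ is *admissible* if it is nondecreasing in its first argument, $P(y,0)=y$, and $P(y,z)\ge\max\{y,a_Pz\}$ for some $a_P>0$. Its dual function is
$$F_P(d)=\inf_{w\in U,\ u\in K(w)}P(\mathcal J(w,u),dg_w(u)),\qquad d\ge0.$$
We write $F$ for the classical choice $P(y,z)=y+z$.

If $\beta(0)$ is finite, the definitions give $\min\{\beta(y),a_Pdy\}\le F_P(d)\le\beta(0)$. Hence $\beta(0+)=\beta(0)$ implies the zero duality gap property $\sup_dF_P(d)=\beta(0)$. Moreover,
$$\beta(0)-F(d)=\sup_{y\ge0}\{\beta(0)-\beta(y)-dy\}.\tag{2.3}$$

The next estimate is standard (compare [6]). We include it for comparison with the examples.

**Proposition 1.** *Suppose that every $S(w)$ is nonempty, $\mathcal J(w,\cdot)$ is $L$-Lipschitz on $K(w)$ for all $w$, $A$ is strongly monotone with constant $m_A$, and $J^\circ(x;x'-x)+J^\circ(x';x-x')\le m_J\|x-x'\|^2$ with $m_J\ge0$. If the smallness condition $m_0:=m_A-m_J\|\gamma\|^2>0$ holds, then*
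$$\beta(0)-\beta(y)\le L\sqrt{y/m_0},\qquad\beta(0)-F(d)\le L^2/(4m_0d).$$

*Proof.* Let $z\in S(w)$. Take $v=z$ in (2.2) and subtract the nonnegative left side of (2.1), written for the solution $z$ and the test element $u$. This gives $g_w(u)\ge m_0\|u-z\|^2$. The first estimate follows, and (2.3) gives the second. □

Next, we introduce the systems to be studied. Vectors carry the maximum norm $|\cdot|$, and $r^+=\max\{r,0\}$. Put
$$a(r)=\min\{r,2r\},\qquad\pi(r)=a^{-1}(r)=\max\{r,r/2\}.$$
Let $X=\{u\in H^1(0,1;\mathbb R^N):u(1)=0\}$ with norm $\|u'\|_{L^2}$, and write $\bar u=\int_0^1u'=-u(0)$. Let $E=\mathbb R$, $V=\mathbb R^n\times L^2(0,1;\mathbb R^n)$ and
$$U=\{w=(w^1,w^2):w^1\in[0,1]^n,\ |w^2(t)|\le1\text{ a.e.}\}.$$
The first coordinate of $w^1$ is denoted by $s=s(w)$.

**Definition 2.** A *rod system* is given by vectors $c,b_0,b_2\in\mathbb R^N$ and $N\times n$ matrices $B_0,B_1,B_2$. With
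$$\sigma(t)=\sigma_w(t)=b_0+t^2b_2+B_0w^1+\int_0^t(B_1+rB_2)w^2(r)\,dr,\tag{2.4}$$
its data are $K(w)=K=\{u\in X:|u'|\le1\text{ a.e.}\}$, $f=0$, and
$$\langle Au,v\rangle=\sum_i\int_0^1a(u_i')v_i',\qquad\langle Bw,v\rangle=-\int_0^1\sigma_w\cdot v',$$
$$\gamma u=c\cdot\bar u,\qquad J(r)=-\tfrac12(r^+)^2,\qquad\mathcal J(w,u)=1-s(w)+2\bar u_1^2.$$
The system is *rational* if all its vectors and matrices are rational. A *rational family* is obtained from a rational system by replacing $b_0$ with $b_0+\theta b_1$, where $b_1\in\mathbb Q^N$ and $\theta\in[0,1]$.

This describes $N$ clamped rods with different moduli in tension and compression. They are controlled by end forces and body forces, and their free ends are joined to one nonmonotone spring. The parameter $\theta$ is the intensity of a fixed end load.

The hypotheses of [9, Theorem 3] hold. Indeed, $A$ is Lipschitz and monotone, $B$ is affine and compact, $U$ and $K\ni0$ are bounded, closed and convex, and $\mathcal J$ is convex and continuous. Also $0\le\mathcal J\le3$ on $U\times K$. Since $m_A=m_J=1$, the smallness condition reads $\|\gamma\|=\|c\|_2<1$. Finally,
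$$g_w(u)=\sum_i\int_0^1(R_iu_i'+|R_i|),\qquad R_i=a(u_i')-\sigma_i-\lambda c_i,\quad\lambda=(\gamma u)^+,\tag{2.5}$$
and every integrand is nonnegative.

A real sequence is *computable* if an algorithm approximates any given term to any given accuracy. The letter $C$ denotes a positive constant which may change from line to line.

**Lemma 1.** *For every rod system there is a sequence $H_j\uparrow\beta(0)<\infty$ such that*
$$\beta(y)\ge H_j-Cj\sqrt y\qquad(j\ge1,\ y\ge0).$$
*In particular, the zero duality gap property holds for every admissible $P$. If the system is rational, then $(H_j)$ is computable.*

*Proof.* For $w\in U$ and $0\le\lambda\le\|c\|_1$, define $u^{w,\lambda}\in K$ by letting $(u_i^{w,\lambda})'$ be the projection of $\pi(\sigma_i+\lambda c_i)$ onto $[-1,1]$. It solves the strongly monotone inequality in which the spring force is frozen at $\lambda$. Thus $S(w)$ consists of the $u^{w,\lambda}$ with $\lambda=(\gamma u^{w,\lambda})^+$, and it is nonempty by the intermediate value theorem. Put
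$$H_j=\min_{w,\lambda}\big\{\mathcal J(w,u^{w,\lambda})+j\,|\lambda-(\gamma u^{w,\lambda})^+|\big\}.$$
Both terms are Lipschitz functions of $(s,\sigma_w,\lambda)$, which ranges over a compact subset of $\mathbb R\times C([0,1];\mathbb R^N)\times\mathbb R$. Hence $H_j\uparrow\beta(0)$.

If $g_w(u)\le y$ and $\lambda=(\gamma u)^+$, the argument of Proposition 1 for the frozen inequality gives $\|u-u^{w,\lambda}\|^2\le y$. This proves the estimate.

Average $w^2$ over a uniform mesh of size $1/l$, and round $w^1,w^2,\lambda$ towards zero to multiples of $1/l$. This moves $(s,\sigma_w,\lambda)$ by at most $C/l$. For rational data, $H_j$ is therefore within $Cj/l$ of the minimum of an explicit finite list of computable numbers. □

## 3. Construction of the loads

In this section we find loads for which one integral of the stresses tests the whole orbit of a piecewise linear map.

Call a function *PL* if it is obtained from its arguments and rational constants by finitely many additions, multiplications by rationals and absolute values. Minima, maxima and positive parts are PL. Call it *homogeneous PL* if no additive constants are used.

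**Definition 3.** A *program* consists of:

* a homogeneous PL map $T:\mathbb R^m\to\mathbb R^m$ which preserves the first coordinate;
* a homogeneous PL test function $\chi:\mathbb R^m\to\mathbb R_+$;
* a set $\Theta\subset[0,1]$ and a rational affine map $(\theta,s)\mapsto\xi^0\in\mathbb R^m$ with first coordinate $1$.

We require the iterates $\xi^k=T^k\xi^0$ to be bounded uniformly in $k\ge0$, $\theta\in\Theta$ and $s\in[0,1]$. We denote by $\Lambda$ a Lipschitz constant of $T$.

**Theorem 1.** *For every program and every $\varepsilon\in(0,1/8]$ there is a rational family with*
$$c_1=1,\qquad\sigma_1=0,\qquad\sum_{i\ge2}|c_i|\le\varepsilon,\qquad|\sigma_w(t)|\le\tfrac14\quad(w\in U),\tag{3.1}$$
*such that, for $\theta\in\Theta$, the functional*
$$\Phi(w)=\sum_{i\ge2}c_i\int_0^1\pi(\sigma_i(t))\,dt$$
*has the following properties. Here $(\xi^k)$ is the orbit corresponding to $(\theta,s(w))$, and $C$ is independent of $\theta$, $w$ and $k$.*

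*(a) For each $s\in[0,1]$ there is $w\in U$ with $s(w)=s$ and $\Phi(w)\le C\sum_{k\ge0}8^{-k}\chi(\xi^k)$.*

*(b) $\Phi\ge0$ on $U$, and $\Phi(w)=0$ implies $\chi(\xi^k)=0$ for all $k$.*

*(c) If $\Lambda<8$, then $8^{-k}\chi(\xi^k)\le C\Phi(w)$ for all $w\in U$ and all $k$.*

*Proof.* (i) *Signals and rules.* Put
$$\tau=t^2/2,\qquad Z(\alpha)=\min\{\alpha-\tau,\ \tau-\alpha/4\},\qquad x^k=4^{-k}\xi^k.$$
Then $x_1^k=4^{-k}$ and $x^{k+1}=\frac14Tx^k$. Let
$$I_k=[t_{k+1},t_k]=\{t\in(0,1]:4^{-k-1}\le\tau\le4^{-k}\}.$$
On $I_k$ we have $Z(4^{-k})\ge0$ and $t\ge2^{-k-1}$. The length of $I_k$ is comparable to $2^{-k}$.

Let $L$ be a large integer, to be fixed in (iv). *Signals* are Lipschitz functions $\mu:[0,1]\to\mathbb R$ and $h^0,h^1:[0,1]\to\mathbb R^m$ which vanish at $0$ and satisfy $|\mu'|\le Lt$ and $|(h^e)'|\le L$. For $e\in\{0,1\}$ put
$$p^e(t)=\int_0^tr\,(h^e)'(r)\,dr,\qquad\hat p^e(t)=-\int_0^th^e,\qquad G^e=(-1)^e\mu+\tau/4.$$
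Integration by parts gives $p^e=\hat p^e+th^e$. In particular, the register $p^e$ is constant on every interval where $h^e=0$. The function $\mu$ will be a clock which decides which register is frozen.

We use five rules, each consisting of a guard and a nonnegative residual.

| Rule | Guard | Residual |
|---|---|---|
| start | $\tau-1/4$ | $\lvert p^0-\xi^0\rvert+\lvert\mu-Z(1)\rvert$ |
| hold $e$ | $G^e$ | $\lvert h^e\rvert+\lvert(-1)^e\mu-Z(p_1^e)\rvert+\chi(p^e)$ |
| step $e$ | $\min\{G^e,\ p_1^e-3\tau\}$ | $\lvert p^{1-e}-\frac14Tp^e\rvert$ |

Let $D\ge0$ be the sum of $\min\{\text{guard}^+,\text{residual}\}$ over the five rules. It is a PL function of
$$Y=(\theta,s,\tau,\mu,h^0,h^1,p^0,p^1).$$

(ii) *Signals which follow the orbit.* Define $\mu=(-1)^kZ(4^{-k})$ on $I_k$. This function is continuous, and $|\mu'|=t$ a.e. The linear pieces of consecutive formulas coincide near their common zero, so the same formula holds on the larger interval
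$$W_k=\{t\in(0,1]:4^{-k}/5\le\tau\le4^{1-k}/3\}.$$
If $t\in I_j$ and $j\not\equiv e\pmod2$, then $G^e>0$ means that $\tau>4^{1-j}/5$ or $\tau<4^{-j}/3$. The first case cannot occur for $j=0$. Hence $G^e>0$ only on the intervals $W_k$ with $k\equiv e$.

For $k\equiv e$, the gap between $W_{k+2}$ and $W_k$ is $\{4^{-k}/12<\tau<4^{-k}/5\}$. Its length is comparable to $2^{-k}$. On this gap let $h^e$ be the symmetric tent function with integral $x^{k+2}-x^k$, and put $h^e=0$ outside the gaps. The slopes are uniformly bounded because $|x^k|\le C4^{-k}$. Summing the integrals gives $p^e=\hat p^e=x^k$ on $W_k$.

The start rule now contributes nothing to $D$. If the guard of step $e$ is positive, then $t\in W_k$ for some $k\equiv e$, and $\tau<4^{-k}/3$. Thus $t\in W_{k+1}$, and the residual vanishes. On $W_k$, the residual of hold $e$ equals $4^{-k}\chi(\xi^k)$. Therefore these signals satisfy
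$$\int_0^1D\le C\sum_k8^{-k}\chi(\xi^k).\tag{3.2}$$

(iii) *Stability.* Take arbitrary signals and let $\nu=\int_0^1D$. Replace $|h^e|$ in the hold rules by $t|h^e|=|p^e-\hat p^e|$, and call the resulting sum $\tilde D$. Then $0\le\tilde D\le D$. Moreover $|\tilde D'|\le Ct$, since $\tau,\mu,p^e,\hat p^e$ all have derivatives of order $t$.

If $\tilde D(t)>\tau/64$, then $\tilde D\ge t^2/256$ on an interval of length $t/C$ to the left of $t$, so $\nu\ge t^3/C$. We can therefore fix $\delta\in(0,1/512]$ such that
$$\nu\le\delta8^{-k}\quad\Longrightarrow\quad\tilde D\le\tau/64\ \text{ on }I_k.\tag{3.3}$$
Call a rule *active* at $t$ if its guard exceeds $\tau/64$. Where $\tilde D\le\tau/64$, the modified residual of an active rule is at most $\tilde D$.

For $e\equiv k\pmod2$, put $\Delta_k=|\hat p^e(t_k)-x^k|$.

**Claim.** If $G^e>\tau/8$ at $t_k$ and $\Delta_k+2^k\nu\le\delta4^{-k}$, then $G^{1-e}>\tau/8$ at $t_{k+1}$, and
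$$\Delta_{k+1}\le\frac\Lambda4\Delta_k+C2^k\nu,\qquad4^{-k}\chi(\xi^k)\le C(\Delta_k+2^k\nu).\tag{3.4}$$

By (3.3), $\tilde D\le\tau/64$ on $I_k$. Put $\Delta'=\Delta_k+2^{k+1}\nu$, so that also $\Delta'\le\tau/64$ on $I_k$. Suppose that $G^e\ge\tau/8$ on $[t,t_k]\subset I_k$. Then hold $e$ is active there, so $|h^e(r)|\le\tilde D(r)/r$ and $|\hat p^e(t)-x^k|\le\Delta'$. Consequently, at $t$,
$$|p^e-x^k|\le\Delta'+\tilde D\le\tau/32,\qquad|(-1)^e\mu-Z(4^{-k})|\le\tau/16.\tag{3.5}$$
Since $Z(4^{-k})\ge0$, we obtain the better bound $G^e(t)\ge3\tau/16$. By continuity, this bound and (3.5) hold throughout $I_k$. In particular,
$$\chi(x^k)\le\chi(p^e)+C|p^e-x^k|\le C(\Delta'+\tilde D)\quad\text{on }I_k.$$
Averaging over $I_k$ proves the second estimate in (3.4).

Next consider $O_k=\{t\in I_k:\tau\le\frac27\,4^{-k}\}$, an interval with left endpoint $t_{k+1}$ and length comparable to $2^{-k}$. On $O_k$ we have $4^{-k}-3\tau\ge\tau/2$ and $Z(4^{-k})=\tau-4^{-k-1}$. By (3.5),
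$$p_1^e-3\tau\ge\frac\tau2-\frac\tau{32},\qquad G^{1-e}\ge\frac{4^{-k}-3\tau}4-\frac\tau{16}\ge\frac\tau{16}.$$
At $t_{k+1}$ the middle expression equals $3\tau/16>\tau/8$. Both step $e$ and hold $1-e$ are active on $O_k$, and hence
$$|\hat p^{1-e}-x^{k+1}|\le2\tilde D+\frac\Lambda4(\Delta'+\tilde D)\quad\text{on }O_k.$$
Furthermore, $\hat p^{1-e}$ varies by at most $2^{k+1}\nu$ on $O_k$. Averaging over $O_k$ gives the first estimate in (3.4), and the claim follows.

To start the induction, suppose that $\nu\le\delta$. The start rule is active on $\{1/3\le\tau\le1/2\}$. Thus $G^0>\tau/8$ there, and hold $0$ is active too. On this interval $|\hat p^0-x^0|\le2\tilde D$, and $\hat p^0$ varies by at most $2\nu$. Averaging gives $\Delta_0\le C\nu$.

If $\nu=0$, the claim yields $\Delta_k=0$ and $\chi(\xi^k)=0$ for all $k$, whatever the value of $\Lambda$.

If $\Lambda<8$, choose $C_1\ge C$ with $\frac\Lambda4C_1+C\le2C_1$. As long as $(C_1+1)8^k\nu\le\delta$, induction gives $\Delta_k\le C_12^k\nu$, and then (3.4) gives
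$$\chi(\xi^k)\le C8^k\nu.\tag{3.6}$$
For the remaining $k$, (3.6) holds with a larger constant because $\chi(\xi^k)$ is bounded.

(iv) *The loads.* Write the evaluation of the PL function $D$ as
$$z_j=|\ell_j(Y,z_1,\dots,z_{j-1})|\quad(1\le j\le l),\qquad D(Y)=\ell_0(Y,z),$$
with rational affine functions $\ell_j$, and denote the solution of this recursion by $z(Y)$. For arbitrary $z\in\mathbb R^l$, induction on $j$ gives an integer $M_0$ such that
$$|\ell_0(Y,z)-D(Y)|\le M_0\sum_j\big|z_j-|\ell_j(Y,z)|\big|.$$
The function
$$\psi(\zeta,\ell)=|\zeta-\ell|+|\zeta+\ell|-\zeta-|\ell|=2\max\{|\zeta|,|\ell|\}-\zeta-|\ell|$$
is at least $\big|\zeta-|\ell|\big|$ and vanishes when $\zeta=|\ell|$. Therefore
$$\phi(Y,z):=\ell_0+M_0\sum_j\psi(z_j,\ell_j)\ge D(Y),\tag{3.7}$$
with equality for $z=z(Y)$.

There are no nested absolute values in $\phi$. Since $r=\frac23(\pi(r)-\pi(-r))$ and $|r|=2(\pi(r)+\pi(-r))$, we can write
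$$\phi=\sum_{i=2}^Nc_i\pi(\sigma_i),$$
where the $c_i$ are rational and the $\sigma_i$ are rational affine functions of $(Y,z)$.

Now take $\mu'/(Lt)$, the components of $(h^e)'/L$, and the $z_j'/L$ as coordinates of $w^2$. Take $s$ and the $z_j(0)/L$ as coordinates of $w^1$, adding unused coordinates if necessary. Then $\sigma$ has the form (2.4) for a rational family, and every $w\in U$ produces signals.

For the signals of (ii), the functions $z_j(Y(t))$ are nonnegative, uniformly bounded and uniformly Lipschitz, with bounds independent of $L$. Fix $L$ so large that these functions and the signals of (ii) come from controls in $U$.

Finally, multiply all $\sigma_i$ by one small positive rational and all $c_i$ by another, and add a first rod with $c_1=1$, $\sigma_1=0$. This achieves (3.1) and multiplies $\phi$ by a positive constant. Now (a) follows from (3.2) and equality in (3.7). Parts (b) and (c) follow from (3.7) and (iii). □

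## 4. Optimal control

We first show that the gap function measures $\Phi$ up to constants, unless the first rod is strongly stretched.

**Lemma 2.** *For a family given by Theorem 1, $\theta\in\Theta$ and $w\in U$, the following hold.*

*(a) There is $u\in K$ with $u_1=0$ and $g_w(u)\le3\Phi(w)$.*

*(b) Every $u\in K$ with $\bar u_1\le3/4$ satisfies $\Phi(w)\le5g_w(u)$.*

*Consequently, if $\Phi$ has a zero in $U$ and $M(y)=\sup\{s(w):w\in U,\ \Phi(w)\le y\}$, then*
$$1-M(5y)\le\beta(y)\le1-M(y/3)\qquad(y\ge0).\tag{4.1}$$

*Proof.* (a) Take $u_i'=\pi(\sigma_i)$ for all $i$. Then $\lambda=\Phi(w)$ and $R_i=-c_i\Phi(w)$ in (2.5). Hence $g_w(u)\le2\|c\|_1\Phi(w)\le3\Phi(w)$.

(b) Write $g=g_w(u)$. Since $\lambda\le9/8$, the function $e_i=\pi(\sigma_i+\lambda c_i)$ satisfies $|e_i|\le1/2$ for $i\ge2$. The $i$th integrand in (2.5) equals $|R_i|(1+u_i')$ where $u_i'\ge e_i$, and $|R_i|(1-u_i')$ elsewhere. In both cases it is at least $|u_i'-e_i|/2$. As $\pi$ is increasing and $\lambda\ge0$, we also have $c_ie_i\ge c_i\pi(\sigma_i)$. Therefore
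$$\lambda-\bar u_1\ge\sum_{i\ge2}c_i\bar u_i\ge\Phi(w)-g.$$
For the first rod, $a(r)\le r$ and Jensen's inequality give
$$g\ge\int_0^1(\lambda-a(u_1'))(1-u_1')\ge\int_0^1(\lambda-u_1')(1-u_1')\ge(\lambda-\bar u_1)(1-\bar u_1).$$
Thus $\lambda-\bar u_1\le4g$, which proves (b).

The upper bound in (4.1) follows from (a). The lower bound follows from (b), because $\mathcal J>1$ whenever $\bar u_1>3/4$. □

For $0<q<1$, let $\mathcal M_q$ be the class of nondecreasing functions $\eta:(0,\infty)\to(0,1]$ such that $\eta(0+)=0$, $\eta=1$ on $[1,\infty)$, and $\eta(y)/y^q$ is nonincreasing. The last condition says that
$$\eta(xy)\ge x^q\eta(y)\qquad(0<x\le1).\tag{4.2}$$
This restriction is mild: (2.3) depends only on the least concave majorant of $\beta(0)-\beta$, which always satisfies (4.2) with $q=1$.

**Theorem 2.** *Let $0<q<1$ and $\varepsilon>0$. There are a rational family of rod systems with $\|\gamma\|\le1+\varepsilon$ and a constant $C$ with the following property. For every $\eta\in\mathcal M_q$ there is $\theta\in[0,1]$ for which $\beta(0)=1$ and*
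$$C^{-1}\eta(y)\le\beta(0)-\beta(y)\le C\eta(y)\qquad\forall y>0.$$

*Proof.* We may assume that $\varepsilon\le1/8$. Choose a rational $\Lambda$ with $\max\{6,8^q\}\le\Lambda<8$. Let $\xi^0=(1,\theta,s)$, $\chi(\xi)=(2\xi_3-\xi_1)^+$ and
$$T\xi=\Big(\xi_1,\ \ 3\min\{\xi_2,\xi_1-\xi_2\},\ \ \min\{\xi_1,\ \Lambda\xi_3,\ \xi_3+(3\xi_2-\xi_1)^+\}\Big).$$
The map $T$ is $\Lambda$-Lipschitz.

Let $\Theta$ be the Cantor set of those $\theta$ for which every $\xi_2^k$ lies in $[0,1/3]\cup[2/3,1]$. The map $\theta\mapsto3\min\{\theta,1-\theta\}$ sends each of these intervals onto $[0,1]$, so every sequence of choices between them occurs for some $\theta\in\Theta$. If $\xi_2^k\le1/3$, then $\xi_3^{k+1}=\xi_3^k$. If $\xi_2^k\ge2/3$, then $\xi_3^{k+1}=\min\{1,\Lambda\xi_3^k\}$. We thus have a program, and we take the family given by Theorem 1.

Given $\eta$, put $n_k=\lfloor-\log_\Lambda\eta(8^{-k})\rfloor$. Then $n_0=0$, $n_k\to\infty$, and $n_{k+1}-n_k\in\{0,1\}$ by (4.2). Choose $\theta\in\Theta$ such that $\xi_2^k\ge2/3$ exactly when $n_{k+1}>n_k$. Then
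$$\xi_3^k=\min\{1,\Lambda^{n_k}s\}.$$

For $s=0$ all tests vanish, so $\Phi$ has a zero. For $s=\frac12\Lambda^{-n_k}$ we have $\chi(\xi^j)=0$ when $j\le k$, and $\chi(\xi^j)\le1$ otherwise. For $s\ge\Lambda^{-n_k}$ we have $\chi(\xi^k)=1$. Theorem 1(a) and (c) therefore give, with $C$ independent of $\eta$ and $k$,
$$M(C8^{-k})\ge\tfrac12\Lambda^{-n_k}\ge\tfrac12\eta(8^{-k}),\qquad M(8^{-k}/C)\le\Lambda^{-n_k}\le8\eta(8^{-k}).$$
Since $M$ is nondecreasing and at most $1$, these bounds and (4.2) imply $M(0)=0$ and $C^{-1}\eta\le M\le C\eta$. Now apply (4.1), and use (4.2) once more. □

**Theorem 3.** *Consider the family of Theorem 2 and put $\kappa=q/(1-q)$.*

*(i) Let $\omega:[1,\infty)\to(0,1]$ be nonincreasing, with $\omega(1)=1$, $\omega(\infty)=0$ and $d^\kappa\omega(d)$ nondecreasing. Then there is $\theta\in[0,1]$ such that*
$$C^{-1}\omega(d)\le\beta(0)-F(d)\le C\omega(d)\qquad\forall d\ge1,$$
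*where $C$ does not depend on $\omega$.*

*(ii) Let $P$ be continuous and admissible, and let $\omega_0(d)>0$ tend to $0$ as $d\to\infty$. Then there is $\theta\in[0,1]$ such that the duality gap is zero, $F_P(d)<\beta(0)$ for every $d$, and $\beta(0)-F_P(d)\ge\omega_0(d)$ for all large $d$.*

*Proof.* (i) The assumptions make $\omega$ continuous. Hence $d\mapsto y_d=\omega(d)/d$ is a decreasing bijection from $[1,\infty)$ onto $(0,1]$. Define $\eta(y_d)=\omega(d)$. Since $\eta(y_d)/y_d^q=(d^\kappa\omega(d))^{1-q}$, this defines a member of $\mathcal M_q$. Choose $\theta$ by Theorem 2. For $y=xy_d$, monotonicity and (4.2) give
$$\omega(d)\big(C^{-1}\min\{1,x^q\}-x\big)\le\beta(0)-\beta(y)-dy\le\omega(d)\big(C\max\{1,x^q\}-x\big).$$
The suprema of both brackets over $x\ge0$ are positive and finite. The assertion follows from (2.3).

(ii) Let $\varpi(z)=\sup\{P(y,z')-y:0\le y\le3,\ 0\le z'\le z\}$. Then $\varpi(0+)=0$ and
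$$F_P(d)\le\beta(y)+\varpi(dy).\tag{4.3}$$
Put $\zeta(y)=\omega_0(y^{-1/2})+\varpi(\sqrt y)$. On $(0,1]$ choose a nondecreasing concave majorant $\tilde\zeta$ of $\min\{1,\zeta\}$ with $\tilde\zeta(0+)=0$ and $\tilde\zeta(1)=1$. Then $\eta=\tilde\zeta^{\,q}$ defines a member of $\mathcal M_q$, and $\zeta=o(\eta)$ at the origin. Choose $\theta$ by Theorem 2. The duality gap is zero because $\beta(0+)=\beta(0)$.

For fixed $d$ and small $y$, we have $\varpi(dy)\le\zeta(y)<\beta(0)-\beta(y)$, so (4.3) gives $F_P(d)<\beta(0)$. Taking $y=d^{-2}$ in (4.3) gives the last assertion. □

*Remark 2.* For the power Lagrangian $P(y,z)=y+z+z^p$ with $0<p\le1$, the dual supremum is attained exactly when $\beta(0)-\beta(y)=O(y^p)$. For any real $p_0\in(0,q]$, take $\eta=y^{p_0}$ or $\eta=y^{p_0}(1+p_0\log(1/y))$ on $(0,1]$. The exact exponents then form the interval $(0,p_0]$ or $(0,p_0)$, respectively. Thus the critical exponent can be irrational, and it need not itself be exact. Neither occurs for finite-dimensional semialgebraic problems.

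## 5. Corollaries

We first reach the threshold of the smallness condition by using the moving set and the bifunction of (2.1). Keep $X,U,A,J,\mathcal J$, the stresses $\sigma_w$ and the numbers $c_i$ from Theorem 2. Put $k_1=1$ and $k_i=\frac12-\pi(\sigma_i)$ for $i\ge2$. Replace the other data by
$$K(w)=\{u\in X:0\le u_i'\le k_i\text{ a.e. for all }i\},\qquad\gamma u=\bar u_1,$$
$$f(u,v)=\sum_{i\ge2}c_i(\bar u_i\bar v_1-\bar v_i\bar u_1),\qquad\langle Bw,v\rangle=-\sum_{i\ge2}\Big(2\bar v_i+\frac{c_i}2\bar v_1\Big).\tag{5.1}$$
The set $K(w)$ is described by finitely many pointwise inequalities which are affine in $(w,u)$. The bifunction $f$ is a skew-symmetric bilinear form of rank two.

**Theorem 4.** *The problems (5.1) satisfy the hypotheses of [9, Theorem 3], and $m_A=m_J\|\gamma\|^2=1$. The conclusions of Theorems 2 and 3 about $\beta$, $F$ and $F_P$ hold for this family.*

*Proof.* We have $1/4\le k_i\le3/4$ for $i\ge2$. Hence the sets $K(w)$ contain $0$ and are uniformly bounded, closed and convex. Weak convergence of controls gives uniform convergence of the $k_i$, hence Hausdorff and Mosco convergence of the sets. The other hypotheses are immediate, and $\|\gamma\|=1$.

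It remains to verify (a) and (b) of Lemma 2, since the proofs of Theorems 2 and 3 use the inequality only through that lemma. With $\zeta=\sum_{i\ge2}c_i(\frac12-\bar u_i)$, formula (2.2) becomes
$$g=g_w(u)=\sup_{v\in K(w)}\int_0^1R\cdot(u'-v'),$$
where
$$R_1=u_1'-\bar u_1-\zeta,\qquad R_i=u_i'-2-c_i\bar u_1\le-1\quad(i\ge2).$$
If $u_1=0$ and $u_i'=k_i$ for $i\ge2$, then $g=\zeta=\Phi(w)$. This proves (a).

For general $u\in K(w)$, take $v_1=u_1$ and $v_i'=k_i$ for $i\ge2$. This gives $\sum_{i\ge2}\int_0^1(k_i-u_i')\le g$, and so $\zeta\ge\Phi(w)-g$. Next take $v_1'=1$ and $v_i=u_i$ for $i\ge2$. This gives
$$g\ge\int_0^1(u_1'-\bar u_1)^2+\zeta(1-\bar u_1).$$
If $\bar u_1\le3/4$, then $\zeta\le4g$, and (b) follows. □

*Remark 3.* We do not decide whether the same behavior occurs at $\|\gamma\|=1$ for the rod systems of Definition 2, where $K$ is fixed and $f=0$.

We finally remove the real parameter. A nonnegative sequence is *lower semicomputable* if it is the pointwise limit of a computable nondecreasing family of rational sequences. By Levin's theorem (see [8, Chapter 4]), there is a positive lower semicomputable sequence $\mathbf m$ with $\sum_{j\ge1}\mathbf m(j)\le1$ which dominates, up to a constant factor, every nonnegative summable lower semicomputable sequence. Fix this *universal semimeasure* and put
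$$\rho(x)=\sum_{j\ge x}\mathbf m(j),\qquad x\ge1.$$
We need two standard consequences of its maximality.

(R1) *If $h:\mathbb N\to\mathbb N$ is computable and increasing, then $\rho(j)\le C\rho(h(j))$.* Indeed, the image of $\mathbf m$ under $h$ is dominated by $\mathbf m$.

(R2) *Every computable sequence $\omega_j\downarrow0$ is $o(\rho(j))$.* Indeed, $\sqrt{\omega_j}-\sqrt{\omega_{j+1}}\le C\mathbf m(j)$, and summation gives $\sqrt{\omega_j}\le C\rho(j)$.

**Theorem 5.** *(i) For every rational rod system there is $C$ such that*
$$\beta(0)-\beta(y)\le C\rho(1/y)\quad(0<y\le1),\qquad\beta(0)-F(d)\le C\rho(d)\quad(d\ge1).$$

*(ii) For every $\varepsilon>0$ there is a rational rod system with $\|\gamma\|\le1+\varepsilon$ for which both reverse inequalities hold with a positive constant. Its optimal value is not computable.*

*Proof.* (i) By Lemma 1, the sequence $H_{j+1}-H_j$ is nonnegative, computable and summable. Hence $\beta(0)-H_j\le C\rho(j)$. With $j=\lceil y^{-1/4}\rceil$, Lemma 1, (R2) and (R1) give
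$$\beta(0)-\beta(y)\le C\rho(j)+C/j\le C\rho(j^4)\le C\rho(1/y).$$
Only $y\le3/d$ matters in (2.3). Thus $\beta(0)-F(d)\le C\rho(d/3)\le C\rho(d)$ for $d\ge3$. The range $1\le d\le3$ is covered by enlarging $C$.

(ii) Since $\mathbf m$ is lower semicomputable, there are computable integer sequences $i_j\ge1$ and $r_j\ge0$ such that $\mathbf m(i)=\sum_{j:\,i_j=i}2^{-r_j}$. Put $\alpha=\sum_i\mathbf m(i)\le1$.

Counter machines, with increments, decrements and tests for zero, compute all computable integer functions [12]. Take one which runs forever, successively places $r_1,r_2,\dots$ in its first counter, and executes a marked instruction once after each placement.

We turn this machine into a program. Represent the current instruction by a coordinate unit vector, and a counter with value $r$ by $x=2^{-r}$. Increment and decrement are $x\mapsto x/2$ and $x\mapsto\min\{1,2x\}$. The indicator of $r=0$ is $(2x-1)^+$. The product of an indicator with a number in $[0,1]$ is their minimum. Summing over instructions and branches therefore expresses one step of the machine as a PL map.

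Add a coordinate $x_*$ with initial value $s$. At the marked instruction, increase it by the coordinate representing the first counter. Use the test function $(x_*-1)^+$. Finally, make all formulas homogeneous by adding a first coordinate which stands for the constant $1$, and put $\Theta=\{0\}$.

After $k$ steps, $x_*=s+\alpha_k\le2$, where $(\alpha_k)$ is computable and increases to $\alpha$. At most $k$ terms have been added by then. With $h(k)=k+\max_{j\le k}i_j$, property (R1) gives
$$\alpha-\alpha_k\ge\rho(h(k))\ge\rho(k)/C\qquad(k\ge1).\tag{5.2}$$

Apply Theorem 1 with $\theta=0$, which gives a rational system. By its parts (a) and (b),
$$M(0)=1-\alpha,\qquad M(C8^{-k})\ge1-\alpha_k.$$
By (4.1), $\beta(0)=\alpha$ and $\beta(3C8^{-k})\le\alpha_k$. Fix an integer $k_0$ so large that $k=k_0\lceil1/y\rceil$ satisfies $3C8^{-k}\le y$ for all $y\in(0,1]$. Then (5.2) and (R1) give
$$\beta(0)-\beta(y)\ge\rho(1/y)/C.$$
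Taking $y=d^{-2}$ in (2.3), and using (R1) and (R2), we obtain for large $d$
$$\beta(0)-F(d)\ge\rho(d^2)/C-1/d\ge\rho(d)/C'.$$
Since $\beta(0)-F$ is nonincreasing, this extends to all $d\ge1$ with another constant.

If $\alpha$ were computable, then (5.2) would contradict (R2). □
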